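\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stochastic LQ Control of PDEs with the Control in the White Noise:\\ Optimal Feedback and the Uniqueness Threshold of the Riccati Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
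\maketitle

\begin{abstract}
Finite-horizon linear quadratic control is studied for stochastic evolution equations in which both the state and the control multiply a white noise. The coefficients are deterministic, the state weights are non-negative and the control weight is coercive. Hu and Tang solved the problem when the control coefficients of the noise are square summable, and asked whether a singular estimate could be assumed instead. Here the state and control coefficients, composed with the semigroup, are only required to have square sums bounded by non-increasing integrable kernels $k_C$ and $k_D$. The Riccati equation then has a minimal and a maximal solution, and the minimal one gives the optimal feedback. For kernels of power type, given up to constant factors, the solution is unique for all such systems if and only if
$\int_0 h^{-3/2}(k_C(h)k_D(h))^{-1/2}\,dh=\infty$.
When both kernels are multiples of $t^{-2\alpha}$, this means $\alpha\le 1/4$. The one-dimensional Anderson model with the control in the noise lies exactly on this threshold and is covered. Beyond the threshold there are systems with a continuum of solutions and a Lavrentiev gap.
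\end{abstract}

\section{Introduction}

We are concerned with the controlled equation
\[
dX_t=(AX_t+B_tu_t)\,dt+\sum_{j=1}^\infty\big(C_j(t)X_t+D_j(t)u_t\big)\,d\beta^j_t,\qquad X_0=x,
\]
in a Hilbert space $H$. Here $A$ generates a strongly continuous semigroup, the operators $B,C_j,D_j$ are bounded and deterministic, and the $\beta^j$ are independent Brownian motions. The adapted square-integrable control $u$ is chosen to minimize
\[
\E\int_0^T\big(\ip{Q_tX_t}{X_t}+\ip{R_tu_t}{u_t}\big)\,dt+\E\ip{GX_T}{X_T},
\]
where $Q,G\ge0$ and $R\ge\delta I$ for some $\delta>0$. When the noise is white in space, the series $\sum_j|C_jx|^2$ and $\sum_j|D_jv|^2$ typically diverge, and they converge only after the semigroup has been applied.

The solution of linear quadratic (LQ) problems through a Riccati equation is due to Kalman \cite{Kalman}, and in the stochastic case to Wonham \cite{Wonham} and Bismut \cite{Bismut}. For evolution equations with finite-dimensional or colored noise, see Ichikawa \cite{Ichikawa} and L\"u \cite{Lu} for deterministic coefficients, and \cite{GT,LZ} for random ones. Hafizoglu et al.\ \cite{HLLMT} allow an unbounded $B$, with bounded noise coefficients. Singular kernels in a controlled diffusion term occur in the Volterra problems of Abi Jaber, Miller and Pham \cite{AMP1,AMP2} and of Hamaguchi and Wang \cite{HW}. The existence and uniqueness theorem of \cite{AMP2} has zero terminal value, and it is remarked in \cite{AMP1} that a terminal cost makes the solution singular.

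The closest work is that of Hu and Tang \cite{HT}. They assume, for some $\alpha\in(0,\frac12)$, that
\begin{equation}\label{HT}
\sum_j|e^{At}C_j(s)x|^2\le ct^{-2\alpha}|x|^2,\qquad \sum_j|D_j(s)v|^2\le c|v|^2 .
\end{equation}
They prove that the Riccati equation has exactly one non-negative solution with $|\sum_jC_j^*P_sC_j|\le c(T-s)^{-2\alpha}$, and that it yields the optimal feedback \cite[Theorems 4.4 and 5.2]{HT}. The second condition in \eqref{HT} prevents the control from multiplying a space-time white noise (see Example \ref{ex1}). Its replacement by a condition like the first is posed as an open problem in \cite[Remark 2.1]{HT}.

We settle this problem. We assume only that
\begin{equation}\label{H}
\sum_j|e^{At}C_j(s)x|^2\le k_C(t)|x|^2,\qquad \sum_j|e^{At}D_j(s)v|^2\le k_D(t)|v|^2
\end{equation}
with $k_C,k_D$ non-increasing and integrable. The difficulty is that a square-integrable control may now produce a state whose second moment explodes at $T$, so the terminal cost has to be read as a limit, see \eqref{terminal}. The existence and feedback statements of \cite{HT} survive in full generality, while uniqueness survives exactly up to a threshold.

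\begin{itemize}
\item Under \eqref{H}, the Riccati equation has a minimal solution $P^-$ and a maximal solution $P^+$. The first is the value of the problem. The second is the value over the controls whose states have bounded second moments (Theorem \ref{exist}). The solution $P^-$ gives the unique optimal control and the energy equality (Theorem \ref{feedback}).
\item Let $k_C,k_D$ be of power type in the sense of \eqref{power}. The solution is unique for every system satisfying \eqref{H} with constant multiples of these kernels if and only if
\begin{equation}\label{test}
\int_0^T\frac{dh}{h^{3/2}\sqrt{k_C(h)k_D(h)}}=\infty
\end{equation}
(Theorems \ref{unique} and \ref{nonunique}). For $k_C=t^{-2\alpha}$ and $k_D=t^{-2\alpha'}$ with $\alpha,\alpha'\in(0,\frac12)$, this reads $\alpha+\alpha'\le\frac12$.
\item When \eqref{test} fails for such kernels, there is a system with a scalar control and $G=I$ that has a continuum of solutions and a gap between the two values. For pure powers, all these solutions satisfy the bound of \cite{HT}, and uniqueness also fails for a time-invariant system on a suitable horizon (Proposition \ref{auto}).
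\end{itemize}
For kernels that are not of power type we prove only sufficient conditions for uniqueness, for instance $G=0$ or $k_D$ bounded.

Several tools are borrowed. Truncation of the noise is used in \cite{HT}. Our quadratic identity applies It\^o's formula to $s\mapsto e^{A(r-s)}X_s$, as in the mild It\^o formula of Da Prato, Jentzen and R\"ockner \cite{DJR}. Comparing Riccati solutions by completing squares before time $T$ is familiar from deterministic boundary control; see, e.g., Acquistapace and Bartaloni \cite{AB}. To reach \eqref{test} we switch the optimal control off gradually and estimate the error by Hardy's inequality, in the manner of capacity arguments for weighted Sobolev spaces.

Section 2 formulates the problem, and Section 3 proves the quadratic identity. Section 4 constructs $P^-$ and $P^+$, and Section 5 gives the optimal feedback. Sections 6 and 7 prove that \eqref{test} is sufficient and necessary, respectively. Section 8 treats the Anderson model.

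\section{Formulation of the control problem}

The spaces $H$ and $U$ are real separable Hilbert spaces. We write $\cS(H)$ for the bounded self-adjoint operators, $\cS^+(H)$ for the non-negative ones, and $C_s$ for spaces of strongly continuous maps. The $\beta^j$ are independent Brownian motions for a filtration $\cF$ satisfying the usual conditions. The controls on $[t,T]$ form the space $\cU_t=L^2_\cF(t,T;U)$ of predictable square-integrable processes, with norm $\|\cdot\|$. Stochastic integrals and It\^o's formula are as in \cite{DZ}. The letter $c$ denotes a constant that may change from line to line.

A \emph{kernel} is a positive, non-increasing, integrable function on $(0,T]$. A kernel $k$ is \emph{of power type} if, for some $\epsilon\in(0,\frac12)$,
\begin{equation}\label{power}
c^{-1}(h/r)^{\epsilon}\le k(r)/k(h)\le c\,(h/r)^{1-\epsilon},\qquad 0<r\le h\le T .
\end{equation}
Examples are $t^{-2\alpha}\log^p(eT/t)$ with $0<\alpha<\frac12$ and $p\ge0$. Condition \eqref{power} implies, for $r\le h$,
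\begin{equation}\label{power2}
k(h/2)\le ck(h),\quad rk(r)\le chk(h),\quad \int_0^hk\le chk(h),\quad \int_0^h\frac{dr}{rk(r)}\le\frac c{k(h)} .
\end{equation}

\medskip\noindent\textbf{Standing assumptions.} The operator $A$ generates a $C_0$-semigroup on $H$. Each of the maps $B,D_j:[0,T]\to\cL(U,H)$, $C_j:[0,T]\to\cL(H)$, $Q:[0,T]\to\cS^+(H)$ and $R:[0,T]\to\cS^+(U)$ is bounded and strongly measurable. Moreover $R\ge\delta I$ with $\delta>0$, and $G\in\cS^+(H)$. There are kernels $k_C,k_D$ such that \eqref{H} holds for all $s\in[0,T]$, $t\in(0,T]$, $x\in H$ and $v\in U$.

\medskip
We need the following form of the singular Gronwall lemma (cf.\ \cite{Henry}). Convolutions are taken over $(0,t)$.

\begin{lemma}\label{gronwall}
For a kernel $k$, the resolvent $\varrho=\sum_{n\ge1}k^{*n}$ is integrable and $\varrho(t)\le c/t$. If $k$ is of power type, then $\varrho\le ck$. If $y,z\ge0$ are integrable and $y\le z+k*y$ a.e., then $y\le z+\varrho*z$ at each point where the first inequality holds.
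\end{lemma}

\begin{proof}
Choose $\mu>0$ such that $\kappa=e^{-\mu t}k$ has integral at most $\frac12$. Then $k^{*n}=e^{\mu t}\kappa^{*n}$ and $\int\kappa^{*n}\le2^{-n}$. Among $n$ positive numbers with sum $t$, one is at least $t/n$, so $\kappa^{*n}(t)\le n2^{1-n}k(t/n)$. Now $k(t/n)\le(n/t)\int k$ in general, and $k(t/n)\le cnk(t)$ for a kernel of power type. This gives the bounds on $\varrho$. Since $k^{*n}*y\to0$ in $L^1$, iteration gives $y\le z+\varrho*z$ a.e. We insert this once more into $y\le z+k*y$.
\end{proof}

For $(t,x)\in[0,T)\times H$ and $u\in\cU_t$, the state equation is
\begin{equation}\label{state}
X_r=e^{A(r-t)}x+\int_t^re^{A(r-s)}B_su_s\,ds+\sum_j\int_t^re^{A(r-s)}\sigma_s^j\,d\beta_s^j,\qquad \sigma^j_s:=C_j(s)X_s+D_j(s)u_s .
\end{equation}
A solution is a process $X\in L^2_\cF(t,T;H)$ satisfying \eqref{state} for a.e.\ $r$. We call $r\in[t,T]$ \emph{regular} if
\[
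\int_t^r\big(k_C(r-s)\E|X_s|^2+k_D(r-s)\E|u_s|^2\big)\,ds<\infty .
\]
Almost every time is regular, by Fubini's theorem. At regular times, $X_r$ always denotes the right-hand side of \eqref{state}.

\begin{lemma}\label{forward}
Equation \eqref{state} has a unique solution, which depends linearly and continuously on $(x,u)$. There is an integrable function $b_u\ge0$ such that, at regular times,
\begin{equation}\label{moment}
\E|X_r|^2\le c(|x|^2+\|u\|^2)+\int_t^rk_D(r-s)b_u(s)\,ds .
\end{equation}
If $\E|u_s|^2$ is bounded on $[t,T']$, where $T'\le T$, then all times in $[t,T']$ are regular and $\E|X_r|^2$ is bounded there. If $K:[t,T']\to\cL(H,U)$ is bounded and strongly measurable, then \eqref{state} with $u=KX$ has a unique solution on $[t,T']$, and its second moment is bounded.
\end{lemma}

\begin{proof}
By It\^o's isometry and Fubini's theorem, the right-hand side of \eqref{state} is a bounded linear function of $(x,u,X)$ with values in $L^2_\cF(t,T;H)$. For the norm $(\E\int e^{-\mu r}|X_r|^2dr)^{1/2}$, the square of its Lipschitz constant in $X$ is at most $\int_0^Te^{-\mu r}k_C(r)\,dr$. This is less than $1$ for large $\mu$.

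Put $y=\E|X|^2$ and $a=\E|u|^2$, and move the time origin to $t$. At regular times,
\[
y\le c(|x|^2+\|u\|^2)+ck_D*a+ck_C*y .
\]
Lemma \ref{gronwall} for the kernel $ck_C$ gives \eqref{moment} with $b_u=c(a+\varrho*a)$. If $a$ is bounded, so is $b_u$, and the next assertion follows. For $u=KX$, the same two arguments apply with the kernel $c(1+k_C+k_D)$ in place of $k_C$ and with $a=0$.
\end{proof}

The time $T$ need not be regular. To define the terminal cost, we set
\begin{equation}\label{pred}
X^r_\tau:=e^{A(r-t)}x+\int_t^\tau e^{A(r-s)}B_su_s\,ds+\sum_j\int_t^\tau e^{A(r-s)}\sigma^j_s\,d\beta^j_s .
\end{equation}
This is a square-integrable It\^o process for $\tau\in[t,r)$, and for $\tau\in[t,r]$ if $r$ is regular. At regular $\tau$ it equals $e^{A(r-\tau)}X_\tau$. The drift part converges in $L^2(\Omega;H)$ as $\tau\uparrow r$, so the limit
\begin{equation}\label{terminal}
\cG(u):=\lim_{\tau\uparrow T}\E|G^{1/2}X^T_\tau|^2\in[0,\infty]
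\end{equation}
exists. It is finite if and only if
\begin{equation}\label{finite}
\E\int_t^T\sum_j|G^{1/2}e^{A(T-s)}\sigma^j_s|^2\,ds<\infty,
\end{equation}
and then $G^{1/2}X^T_\tau$ converges in $L^2(\Omega;H)$. The cost functional is
\[
J(t,x;u):=\E\int_t^T\ell_s\,ds+\cG(u),\qquad \ell_s:=\ip{Q_sX_s}{X_s}+\ip{R_su_s}{u_s},
\]
and the problem is to minimize it over $\cU_t$. We also use the smaller class
\[
\cU_t^b:=\Big\{u\in\cU_t:\ \operatorname*{ess\,sup}_{t\le r\le T}\E|X_r|^2<\infty\Big\},
\]
which does not depend on $x$, by Lemma \ref{forward}.

\begin{remark}\label{consistent}
Whenever the stochastic integral in \eqref{state} exists in $L^2$ at $r=T$, we have $\cG(u)=\E\ip{GX_T}{X_T}$. For $G=I$ this is the case for every control of finite cost. If $k_D$ is bounded, as in \cite{HT}, then $\cU^b_t=\cU_t$ by \eqref{moment}, the time $T$ is always regular, and $J$ is the usual cost.
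\end{remark}

\section{Lyapunov equation: a quadratic identity}

Let $f:[0,T)\to\cS(H)$ be strongly measurable, with $|f|$ integrable on $[0,T)$ and bounded on compact subintervals. The mild solution of $P'+A^*P+PA+f=0$, $P_T=G$, is
\begin{equation}\label{lyap}
P_t=e^{A^*(T-t)}Ge^{A(T-t)}+\int_t^Te^{A^*(s-t)}f_se^{A(s-t)}\,ds .
\end{equation}
In this section $X$ is the state of an arbitrary $u\in\cU_t$.

\begin{lemma}\label{ito}
For every regular $\tau<T$,
\[
\E\ip{P_\tau X_\tau}{X_\tau}=\ip{P_tx}x+\E\int_t^\tau\Big(2\ip{P_sX_s}{B_su_s}+\sum_j\ip{P_s\sigma^j_s}{\sigma^j_s}-\ip{f_sX_s}{X_s}\Big)ds .
\]
\end{lemma}

\begin{proof}
Let $r$ be regular and $\Phi\in\cS(H)$, and write $\Phi^r_s=e^{A^*(r-s)}\Phi e^{A(r-s)}$. It\^o's formula for the process \eqref{pred} gives
\[
\E\ip{\Phi X_r}{X_r}=\ip{\Phi^r_tx}x+\E\int_t^r\Big(2\ip{\Phi^r_sX_s}{B_su_s}+\sum_j\ip{\Phi^r_s\sigma^j_s}{\sigma^j_s}\Big)ds .
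\]
Take $\Phi=f_r$ and integrate over $r\in(t,\tau)$. Add the identity with $\Phi=P_\tau$ and $r=\tau$. Fubini's theorem applies, because $f$ is bounded on $[t,\tau]$ and
\[
\E\int_t^\tau\!\!\int_t^r\sum_j|e^{A(r-s)}\sigma_s^j|^2\,ds\,dr\le 2\|X\|^2\int_0^Tk_C+2\|u\|^2\int_0^Tk_D .
\]
The claim follows from $P_s=e^{A^*(\tau-s)}P_\tau e^{A(\tau-s)}+\int_s^\tau e^{A^*(r-s)}f_re^{A(r-s)}dr$.
\end{proof}

Since $\E|X_\tau|^2$ is integrable, there are regular times $\tau_i<T$ with
\begin{equation}\label{seq}
\tau_i\uparrow T,\qquad (T-\tau_i)\,\E|X_{\tau_i}|^2\to0 .
\end{equation}

\begin{lemma}\label{limit}
Let $(\tau_i)$ be as in \eqref{seq} and put $\pi_i=\E\ip{P_{\tau_i}X_{\tau_i}}{X_{\tau_i}}$.
\begin{itemize}
\item[(i)] If $f\ge-cI$, then $\liminf\pi_i\ge\cG(u)$.
\item[(ii)] If $f$ is bounded, or if the sequence $\E|X_{\tau_i}|^2$ is bounded, then $\pi_i\to\cG(u)$.
\end{itemize}
\end{lemma}

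\begin{proof}
Let $N_t$ be the integral in \eqref{lyap}. Then $\pi_i=\E|G^{1/2}X^T_{\tau_i}|^2+\E\ip{N_{\tau_i}X_{\tau_i}}{X_{\tau_i}}$. The three cases follow from $N_\tau\ge-c(T-\tau)I$, from $|N_\tau|\le c(T-\tau)$, and from $|N_\tau|\to0$, respectively.
\end{proof}

\section{Riccati equation: minimal and maximal solutions}

Let $s<T$ and $P\in\cS^+(H)$, and suppose that $\sum_jC_j^*PC_j$ and $\sum_jD_j^*PD_j$ converge strongly, the coefficients being evaluated at $s$. With $\Gamma_j(x,v)=C_jx+D_jv$, the series $\sum_j\Gamma_j^*P\Gamma_j$ has bounded non-decreasing partial sums. It therefore converges strongly on $H\times U$, and we may define
\begin{gather*}
\Lambda(s,P)=R_s+\sum_jD_j^*PD_j,\qquad \lambda(s,P)=-\Lambda(s,P)^{-1}\Big(B_s^*P+\sum_jD_j^*PC_j\Big),\\
F(s,P)=Q_s+\sum_jC_j^*PC_j-\lambda(s,P)^*\Lambda(s,P)\lambda(s,P).
\end{gather*}
Completion of squares gives
\begin{equation}\label{square}
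\begin{split}
\cH(x,v)&:=\ip{Q_sx}x+\ip{R_sv}v+2\ip{Px}{B_sv}+\sum_j\ip{P\Gamma_j(x,v)}{\Gamma_j(x,v)}\\
&\;=\ip{Fx}x+|\Lambda^{1/2}(v-\lambda x)|^2 .
\end{split}
\end{equation}
Thus $\ip{Fx}x=\min_v\cH(x,v)$, and in particular
\begin{equation}\label{Fbound}
-\delta^{-1}|B_s|^2|P|^2I\le F(s,P)\le Q_s+\sum_jC_j^*PC_j .
\end{equation}
The Riccati equation is
\begin{equation}\label{ric}
P_t=e^{A^*(T-t)}Ge^{A(T-t)}+\int_t^Te^{A^*(s-t)}F(s,P_s)e^{A(s-t)}\,ds,\qquad t\in[0,T].
\end{equation}

\begin{definition}
A \emph{solution} is a map $P\in C_s([0,T];\cS^+(H))$ such that $\sum_jC_j^*P_sC_j$ and $\sum_jD_j^*P_sD_j$ converge strongly for every $s<T$, the norm of the first sum is integrable in $s$, and \eqref{ric} holds.
\end{definition}

Let $\varrho_C$ be the resolvent of $k_C$. For $k_C=ct^{-2\alpha}$ we have $\varrho_C\le ct^{-2\alpha}$, so the next lemma shows that every solution obeys the bound used in \cite{HT}.

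\begin{lemma}\label{apriori}
Every solution satisfies $|P_s|\le c$ and, with $h=T-s>0$,
\begin{gather*}
\Big|\sum_jC_j^*P_sC_j\Big|+|F(s,P_s)|+|\lambda(s,P_s)|^2\le c\varrho_C(h),\\
\Big|\sum_jD_j^*P_sD_j\Big|\le c\,(k_D+k_D*\varrho_C)(h)<\infty .
\end{gather*}
The constants depend only on $T,\delta,k_C,k_D$ and on bounds for $e^{At},B,Q,G$.
\end{lemma}

\begin{proof}
Let $\gamma(h)=|\sum_jC_j^*P_sC_j|$. By \eqref{Fbound} and \eqref{ric},
\begin{equation}\label{Pz}
\ip{P_{T-h}z}z\le|G|\,|e^{Ah}z|^2+\int_0^h(c+\gamma(r))\,|e^{A(h-r)}z|^2\,dr,\qquad z\in H .
\end{equation}
Take $z=C_j(s)x$ and sum over $j$. Since $k_C\ge k_C(T)>0$, we get $\gamma\le ck_C+k_C*\gamma$. Hence $\gamma\le c(k_C+\varrho_C*k_C)=c\varrho_C$. Now \eqref{Pz} bounds $|P_s|$, and the choice $z=D_j(s)v$ bounds the second series. The convolution is finite because $\varrho_C$ is integrable and at most $c/t$. The bounds on $F$ and on $\delta\lambda^*\lambda\le\lambda^*\Lambda\lambda=Q+\sum_jC_j^*PC_j-F$ follow from \eqref{Fbound}.
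\end{proof}

\begin{proposition}\label{verify}
Let $P$ be a solution, and write $\Lambda_s=\Lambda(s,P_s)$ and $\lambda_s=\lambda(s,P_s)$.
\begin{itemize}
\item[(i)] For $u\in\cU_t$ and regular $\tau<T$,
\begin{equation}\label{fund}
\E\ip{P_\tau X_\tau}{X_\tau}+\E\int_t^\tau\ell_s\,ds=\ip{P_tx}x+\E\int_t^\tau|\Lambda_s^{1/2}(u_s-\lambda_sX_s)|^2\,ds .
\end{equation}
\item[(ii)] The feedback $u=\lambda X$ defines a unique control in $\cU_t$, and $J(t,x;u)\le\ip{P_tx}x$. The second moments of this control and of its state are bounded on compact subintervals of $[t,T)$.
\item[(iii)] If $u\in\cU_t$ and $\E|X_\tau|^2$ is bounded along some sequence of regular times $\tau\uparrow T$, $\tau<T$, then $J(t,x;u)\ge\ip{P_tx}x$. This applies to every $u\in\cU^b_t$.
\end{itemize}
\end{proposition}

\begin{proof}
Assertion (i) follows from \eqref{square} and Lemma \ref{ito} with $f_s=F(s,P_s)$. By Lemmas \ref{apriori} and \ref{forward}, the closed-loop equation has a unique solution, with bounded second moment, on each $[t,T']$ with $T'<T$. Since $P_\tau\ge0$, identity \eqref{fund} gives $\delta\,\E\int_t^\tau|u_s|^2ds\le\ip{P_tx}x$ for all $\tau<T$. So $u\in\cU_t$, and Lemma \ref{limit}(i) completes the proof of (ii). Assertion (iii) follows from \eqref{fund} and Lemma \ref{limit}(ii).
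\end{proof}

The case of finitely many noises is classical (cf.\ \cite{Ichikawa,Lu}). We recall the argument.

\begin{lemma}\label{finitenoise}
If $C_j=0$ and $D_j=0$ for $j>n$, then \eqref{ric} has a solution, and $F(s,P_s)$ is bounded on $[0,T)$.
\end{lemma}

\begin{proof}
For small $\epsilon>0$ we have $\Lambda(s,P)\ge\frac\delta2I$ whenever $P\ge-\epsilon I$. On bounded sets of such $P$, the map $F$ is bounded and Lipschitz, uniformly in $s$. The contraction principle, in the ball of radius $\epsilon$ around $e^{A^*(T-t)}Ge^{A(T-t)}$, solves \eqref{ric} on some $[t_0,T]$. The length of this interval depends on $G$ only through a bound for $|G|$. Identity \eqref{fund} holds for this local solution. Applied to its bounded feedback, with Lemma \ref{limit}(ii), it gives $\ip{P_tx}x=J(t,x;\lambda X)\ge0$. So the bound of Lemma \ref{apriori} holds on $[t_0,T]$, and the construction can be repeated with a fixed step.
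\end{proof}

\begin{theorem}\label{exist}
Under the standing assumptions, \eqref{ric} has solutions $P^-$ and $P^+$ such that $P^-\le P\le P^+$ for every solution $P$. For all $(t,x)\in[0,T)\times H$,
\[
\ip{P^-_tx}x=\min_{u\in\cU_t}J(t,x;u),\qquad \ip{P^+_tx}x=\inf_{u\in\cU^b_t}J(t,x;u).
\]
In particular, the solution is unique if and only if these two values agree for all $(t,x)$.
\end{theorem}

\begin{proof}
\emph{Step 1: truncation of the noise.} Let $P^n$ be the solution of Lemma \ref{finitenoise} for the first $n$ noises. Apply Lemma \ref{ito} to $P^n$ and to a state of the full system. The terms $\ip{P^n\sigma^j}{\sigma^j}$ with $j>n$ are non-negative, so by \eqref{square} the integrand is at least $-\ell_s$. Hence $\E\ip{P^n_\tau X_\tau}{X_\tau}+\E\int_t^\tau\ell_sds$ is non-decreasing over the regular times $\tau<T$. Lemma \ref{limit}(ii) gives
\begin{equation}\label{lower}
\E\ip{P^n_\tau X_\tau}{X_\tau}\le\cG(u)+\E\int_\tau^T\ell_s\,ds\qquad\text{for all regular }\tau\in[t,T).
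\end{equation}
In particular $\ip{P^n_tx}x\le J(t,x;u)$. The same inequality holds with the system with $n+1$ noises in place of the full one. We use it for the feedback of $P^{n+1}$, and Proposition \ref{verify}(ii) gives $P^n\le P^{n+1}$. By Lemma \ref{apriori} the sequence is bounded, so it converges strongly at each time to some $P^-$.

\emph{Step 2: passage to the limit.} Fix $s<T$. The operators $\sum_{j\le n}\Gamma_j^*P^n_s\Gamma_j$ increase with $n$ and are bounded, by Lemma \ref{apriori}. They converge strongly, and monotone convergence of their quadratic forms identifies the limit as $\sum_j\Gamma_j^*P^-_s\Gamma_j$. The corresponding operators $\Lambda$ are at least $\delta I$, so their inverses also converge strongly. Thus the nonlinear term of the $n$-th equation converges strongly to $F(s,P^-_s)$. Its norm is at most $c\varrho_C(T-s)$, uniformly in $n$. By dominated convergence $P^-$ satisfies \eqref{ric}, and this equation shows that it is strongly continuous. The bounds of Lemma \ref{apriori} pass to the limit, so $P^-$ is a solution.

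By Step 1, $\ip{P_t^-x}x\le J(t,x;u)$ for every $u\in\cU_t$. Proposition \ref{verify}(ii) now shows that $P^-\le P$ for every solution $P$, and that the lower bound is attained.

\emph{Step 3: the maximal solution.} Let $T_n=T-T/n$. Let $\widetilde P^n$ be the minimal solution for the system in which $B$ and all $D_j$ are set to zero on $(T_n,T]$. In that system a control acting after $T_n$ only adds cost. Hence
\[
\ip{\widetilde P^n_tx}x=\min\{J(t,x;u):\ u\in\cU_t,\ u=0\text{ after }T_n\}.
\]
The minimum is attained by the feedback of $\widetilde P^n$, whose gain is bounded on $[0,T_n]$ and zero afterwards. So this minimizer lies in $\cU^b_t$.

The sequence $\widetilde P^n$ decreases, and converges strongly to some $P^+\ge0$. For fixed $s<T$ and large $n$, the coefficients at $s$ are the original ones. The operators $\sum_j\Gamma_j^*\widetilde P^n_s\Gamma_j$ then decrease to $\sum_j\Gamma_j^*P^+_s\Gamma_j$, by dominated convergence for series. As in Step 2, $P^+$ is a solution. By construction, $\ip{P^+_tx}x\ge\inf_{\cU^b_t}J$. By Proposition \ref{verify}(iii), $\ip{P_tx}x\le\inf_{\cU^b_t}J$ for every solution $P$, including $P^+$.
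\end{proof}

\section{Optimal feedback and the energy equality}

\begin{theorem}\label{feedback}
Under the standing assumptions, for every $(t,x)\in[0,T)\times H$ and $u\in\cU_t$,
\begin{equation}\label{energy}
J(t,x;u)=\ip{P^-_tx}x+\E\int_t^T\big|\Lambda(s,P_s^-)^{1/2}\big(u_s-\lambda(s,P^-_s)X_s\big)\big|^2ds
\end{equation}
as an equality in $[0,\infty]$. The feedback $\overline u_s=\lambda(s,P_s^-)\overline X_s$ defines the unique optimal control. No other solution of \eqref{ric} satisfies \eqref{energy} for all $(t,x,u)$.
\end{theorem}

\begin{proof}
Letting $n\to\infty$ shows that \eqref{lower} holds for $P^-$. Along a sequence \eqref{seq}, this gives $\limsup_i\E\ip{P^-_{\tau_i}X_{\tau_i}}{X_{\tau_i}}\le\cG(u)$. By Lemma \ref{limit}(i), the limit exists and equals $\cG(u)$. So \eqref{energy} follows from \eqref{fund}. A control is therefore optimal exactly when it obeys the feedback law, and Proposition \ref{verify}(ii) applies. Finally, a solution satisfying \eqref{energy} represents $\min_{\cU_t}J$, as we see by inserting its own feedback. Hence it equals $P^-$.
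\end{proof}

\begin{remark}
Suppose that $k_C$ is of power type and $k_Ck_D$ is integrable, which includes \eqref{HT}. For $s<r<T$ we have $|\lambda(s,P_s^-)|^2\le ck_C(T-s)\le ck_C(r-s)$. So $y=\E|\overline X|^2$ satisfies $y\le c|x|^2+c(k_C+k_Ck_D)*y$ and is bounded. Then $\overline u\in\cU^b_t$ and $P^-=P^+$. For the kernels $t^{-2\alpha}$ and $t^{-2\alpha'}$, this simple argument needs $\alpha+\alpha'<\frac12$, so it misses the Anderson model.
\end{remark}

\section{Riccati equation: uniqueness of solutions}

Only the part of the noise that is seen by $G$ matters. Let $g$ be a kernel such that
\begin{equation}\label{g}
\sum_j|G^{1/2}e^{Ah}C_j(T-h)x|^2\le g(h)|x|^2,\qquad h\in(0,T],\ x\in H .
\end{equation}
A constant multiple of $k_C$ always has this property.

\begin{theorem}\label{unique}
Under the standing assumptions, \eqref{ric} has exactly one solution in each of the following cases:
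\begin{itemize}
\item[(i)] $k_D$ is bounded;
\item[(ii)] $g$ can be chosen constant, for instance because $G=0$;
\item[(iii)] $g$ and $k_D$ are of power type and $\int_0^Th^{-3/2}(g(h)k_D(h))^{-1/2}dh=\infty$.
\end{itemize}
In particular, the solution is unique if $k_C$ and $k_D$ are of power type and satisfy \eqref{test}.
\end{theorem}

\begin{proof}
Case (i) follows from Remark \ref{consistent} and Theorem \ref{exist}. In the other cases, fix $(t,x)$ and let $(X,u)$ be the optimal pair. By Theorem \ref{exist}, it suffices to approximate $J(t,x;u)$ by the costs of controls in $\cU^b_t$. For $0<h\le T-t$ put
\[
m(h)=1+\E|X_{T-h}|^2,\qquad \hat g(h)=\int_0^hg(r)\,dr .
\]
The function $m$ is integrable, and bounded away from $h=0$.

\emph{Step 1: for every $\varepsilon\in(0,T-t)$,}
\begin{equation}\label{div}
\int_0^\varepsilon\frac{g}{\hat g^2m}\,dh=\infty .
\end{equation}
For any weight $\omega\ge0$, the Cauchy--Schwarz inequality gives
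\[
\Big(\int_0^\varepsilon\frac{\sqrt{\omega g}}{\hat g}\,dh\Big)^2\le\int_0^\varepsilon\omega m\,dh\ \int_0^\varepsilon\frac g{\hat g^2m}\,dh .
\]
In case (ii) we take $\omega=1$, and \eqref{div} follows. In case (iii) we take $\omega(h)=1/(hk_D(h))$. The left-hand side is infinite, because $\hat g\le chg$. By \eqref{power2}, $\omega$ is integrable and
\[
(\omega*k_D)(h)\le k_D(h/2)\int_0^{h/2}\omega+\frac2{hk_D(h)}\int_0^{h/2}k_D\le c .
\]
So \eqref{moment} and Fubini's theorem give
\[
\int_0^{T-t}\omega m\,dh\le c+\int_t^T(\omega*k_D)(T-s)\,b_u(s)\,ds<\infty ,
\]
and \eqref{div} follows again.

\emph{Step 2: the cut-off.} By \eqref{div}, we can choose $\varepsilon'\in(0,\varepsilon)$ with $\Theta:=\int_{\varepsilon'}^\varepsilon g/(\hat g^2m)\,dh\ge1/\varepsilon$. Set
\[
\zeta=\frac{g}{\Theta\,\hat g^2m}\,1_{[\varepsilon',\varepsilon]},\qquad \chi_s=\int_0^{T-s}\zeta(h)\,dh,\qquad \Psi(h)=\int_h^{T-t}\zeta\sqrt m\,dr .
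\]
The function $\chi$ is Lipschitz with values in $[0,1]$. It equals $1$ on $[t,T-\varepsilon]$ and $0$ on $[T-\varepsilon',T]$. Thus $\chi u$ has bounded second moment. It belongs to $\cU^b_t$, and $T$ is regular for its state $Y$.

Let $Z=Y-\chi X$, so that $C_jY+D_j\chi u=\chi\sigma^j+C_jZ$. For $r<T$, apply the product rule to $s\mapsto\chi_sX^r_s$ on $[t,r]$, and subtract the result from the equation of $Y_r$. This gives
\[
Z_r=\int_t^r\zeta(T-s)\,e^{A(r-s)}X_s\,ds+\sum_j\int_t^re^{A(r-s)}C_j(s)Z_s\,d\beta^j_s .
\]
The first term has norm at most $c\Psi(T-r)$ in $L^2(\Omega;H)$, and this bound is non-decreasing in $r$. Lemma \ref{gronwall} yields
\begin{equation}\label{Z}
\E|Z_r|^2\le c\,\Psi(T-r)^2,
\end{equation}
with $c$ independent of $\varepsilon$ and $\varepsilon'$.

\emph{Step 3: Hardy's inequality.} The function $\Psi$ is bounded and vanishes for $h\ge\varepsilon$. Integration by parts gives
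\[
\int_0^\varepsilon g\Psi^2=2\int_0^\varepsilon\hat g\,\Psi\,\zeta\sqrt m\le2\Big(\int_0^\varepsilon g\Psi^2\Big)^{1/2}\Big(\int_0^\varepsilon\frac{\hat g^2\zeta^2m}g\Big)^{1/2}.
\]
The last integral equals $1/\Theta$. Hence $\int_0^\varepsilon g\Psi^2\le4\varepsilon$.

\emph{Step 4: convergence of the cost.} Let $\xi$ be the $L^2$-limit of $G^{1/2}X^T_\tau$, so that $\cG(u)=\E|\xi|^2$. Then
\begin{align*}
G^{1/2}Y_T-\xi={}&\int_t^T(\chi_s-1)G^{1/2}e^{A(T-s)}\Big(B_su_s\,ds+\sum_j\sigma^j_s\,d\beta^j_s\Big)\\
&+\sum_j\int_t^TG^{1/2}e^{A(T-s)}C_j(s)Z_s\,d\beta^j_s .
\end{align*}
As $\varepsilon\to0$, the first term tends to $0$ in $L^2$, by \eqref{finite} and dominated convergence. By \eqref{g}, \eqref{Z} and Step 3, the second moment of the second term is at most $c\varepsilon$. Hence $\cG(\chi u)\to\cG(u)$. Also $\chi u\to u$ in $\cU_t$, so the running costs converge by Lemma \ref{forward}. Therefore $J(t,x;\chi u)\to J(t,x;u)$.
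\end{proof}

\section{Riccati equation: non-uniqueness of solutions}

\subsection{Necessity of the integral test}

\begin{theorem}\label{nonunique}
Let $k_C,k_D$ be kernels of power type for which the integral in \eqref{test} is finite. There is a system with
\[
H=L^2(0,\infty),\quad U=\mathbb R,\quad B=0,\quad Q=0,\quad R=1,\quad G=I,
\]
which satisfies the standing assumptions with constant multiples of $k_C,k_D$, and whose Riccati equation has a continuum of solutions. Moreover, for some $x\in H$,
\begin{equation}\label{gap}
\min_{u\in\cU_0}J(0,x;u)<\inf_{u\in\cU_0^b}J(0,x;u).
\end{equation}
The optimal state from this $x$ has $\E|\overline X_T|^2<\infty$, while $\E|\overline X_\tau|^2\to\infty$ as $\tau\uparrow T$.
\end{theorem}

\begin{proof}
We write $h=T-s$, and $\asymp$ for two-sided bounds up to constants.

\emph{Step 1: auxiliary functions.} Put $L=hk_Ck_D$ and $\eta=\min\{\frac12,L^{-1/2}\}$. The hypothesis gives
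\begin{equation}\label{eta}
\int_0^T\eta(h)\,\frac{dh}h<\infty .
\end{equation}
Define
\[
a(h)=h\eta k_C=\min\Big\{\frac{hk_C}2,\Big(\frac{hk_C}{k_D}\Big)^{1/2}\Big\},\qquad S_1(h)=\int_0^ha(r)\,dr .
\]
By \eqref{power2} and the monotonicity of the kernels, $a(r)\le ca(h)$ for $r\le h$, and $a(r)\ge a(h)/c$ for $h/2\le r\le h$. Hence $S_1\asymp ha$. Set
\[
q_1=1+\frac{k_DS_1}h,\qquad w=\frac{1-\eta}\eta\,q_1 .
\]
Then $q_1\asymp1+\eta L\asymp1/\eta$. Since $hk_C$ is bounded and $k_D\ge k_D(T)$, we also have $w\le c(1+L)\le ck_D$.

\emph{Step 2: the system.} Let $(e^{At}x)(\xi)=x(\xi+t)$. Consider the orthonormal vectors $\phi_h=h^{-1/2}1_{(0,h)}$ and $\psi_h=h^{-1/2}1_{(h,2h)}$. For $2^{-j}T<h\le2^{1-j}T$, define
\[
C_j(s)x=\sqrt{k_C(h)}\,\ip x{\phi_h}\,\psi_h,\qquad D_j(s)v=\big(\sqrt{k_D(h)}\,\phi_h+\sqrt{w(h)}\,\psi_h\big)v ,
\]
and let both operators be zero at all other times. Each $C_j$ and $D_j$ is bounded in $s$, and one index is active at each $s<T$. The contraction $e^{At}$ annihilates $\phi_h$ and $\psi_h$ when $t\ge2h$. When $t<2h$, we have $k(h)\le k(t/2)\le ck(t)$ for both kernels. So \eqref{H} holds with $ck_C$ and $ck_D$.

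\emph{Step 3: reduction to a scalar equation.} For a measurable function $f$ with $0\le f\le k_C$, define $P\in C_s([0,T];\cS^+(H))$ by
\[
\ip{P_{T-h}x}x=|e^{Ah}x|^2+\int_0^hf(r)\,\ip{e^{A(h-r)}x}{\phi_r}^2\,dr ,
\]
and let $S(h)=\int_0^hrf(r)\,dr$. For $0<r\le h$,
\[
e^{Ah}\phi_h=0,\quad |e^{Ah}\psi_h|=1,\quad \ip{e^{A(h-r)}\phi_h}{\phi_r}=\sqrt{r/h},\quad \ip{e^{A(h-r)}\psi_h}{\phi_r}=0 .
\]
Therefore
\begin{equation}\label{entries}
\ip{P_s\phi_h}{\phi_h}=S(h)/h,\qquad\ip{P_s\psi_h}{\psi_h}=1,\qquad\ip{P_s\phi_h}{\psi_h}=0 .
\end{equation}
It follows that $|\sum_jC_j^*P_sC_j|=k_C(h)$, and that the form \eqref{square} is
\[
\cH(x,v)=\big(\sqrt{k_C}\,\ip x{\phi_h}+\sqrt w\,v\big)^2+qv^2,\qquad q:=1+\frac{k_DS}h .
\]
Its minimum over $v$ is $k_Cq(w+q)^{-1}\ip x{\phi_h}^2$. So $P$ is a solution of \eqref{ric} as soon as
\begin{equation}\label{scalar}
f=\frac{k_C\,q}{w+q}\quad\text{on }(0,T].
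\end{equation}

\emph{Step 4: a family of solutions.} We look for $S=\theta S_1$ with $0\le\theta\le1$. Then $q=\vartheta q_1$, and the right-hand side of \eqref{scalar} equals $\eta k_C\Phi$, where
\[
\vartheta=\theta+\frac{1-\theta}{q_1}\in[\theta,1],\qquad \Phi=\Phi(h,\theta)=\frac\vartheta{1-\eta(1-\vartheta)}\in[0,1].
\]
Since $\eta\le\frac12$ and $1/q_1\le c\eta$,
\[
0\le\Phi-\theta=\frac{1-\theta}{q_1}+\frac{\eta\vartheta(1-\vartheta)}{1-\eta(1-\vartheta)}\le c\,\eta\,(1-\theta).
\]
Consider the initial value problem
\begin{equation}\label{ode}
\theta'(h)=\frac{a(h)}{S_1(h)}\big(\Phi(h,\theta)-\theta\big),\qquad\theta(0)=\theta_0\in[0,1].
\end{equation}
For $\theta\in[0,1]$, the right-hand side is measurable in $h$, continuous in $\theta$, and lies between $0$ and $c(1-\theta)\eta(h)/h$. Extend it continuously, as a constant in $\theta$ on each side of $[0,1]$. By \eqref{eta} and Carath\'eodory's existence theorem, \eqref{ode} has an absolutely continuous solution on $[0,T]$. It is non-decreasing, it stays in $[\theta_0,1]$, and
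\begin{equation}\label{below}
1-\theta(T)\ge(1-\theta_0)\exp\Big(-c\int_0^T\eta\,\frac{dh}h\Big).
\end{equation}
Put $f(h)=\eta k_C\,\Phi(h,\theta(h))$. Then $(\theta S_1)'=a\Phi=hf$ a.e., so $S=\theta S_1$ and \eqref{scalar} holds. By \eqref{entries}, different values of $\theta_0$ give different solutions $P$.

Finally take $x=\phi_T$, so that $\ip{P_0x}x=\theta(T)S_1(T)/T$. For $\theta_0=1$ we have $\theta(T)=1$, while for $\theta_0=0$ we have $\theta(T)<1$ by \eqref{below}. Hence $\ip{P^-_0x}x<\ip{P_0^+x}x$, which is \eqref{gap}. The optimal cost is finite and $G=I$, so $\E|\overline X_T|^2<\infty$. Proposition \ref{verify}(iii), applied to $P^+$, forces $\E|\overline X_\tau|^2\to\infty$.
\end{proof}

Theorems \ref{unique} and \ref{nonunique} combine as follows.

\begin{corollary}
Let $k_C,k_D$ be kernels of power type. The Riccati equation has a unique solution for every system satisfying the standing assumptions with constant multiples of $k_C,k_D$ if and only if \eqref{test} holds. For $k_C=t^{-2\alpha}$ and $k_D=t^{-2\alpha'}$ with $\alpha,\alpha'\in(0,\frac12)$, the condition is $\alpha+\alpha'\le\frac12$. For $k_C=k_D=t^{-1/2}\log^p(eT/t)$ with $p\ge0$, it is $p\le1$.
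\end{corollary}

\subsection{Time-invariant coefficients}

The failure of uniqueness does not depend on the coefficients varying in time.

\begin{proposition}\label{auto}
Let $\alpha,\alpha'\in(0,\frac12)$ with $\alpha+\alpha'>\frac12$. For some $T>0$ there is a system with time-invariant coefficients, satisfying the standing assumptions with $k_C=ct^{-2\alpha}$ and $k_D=ct^{-2\alpha'}$, such that $P^-\ne P^+$.
\end{proposition}

\begin{proof}
Put $a=2\alpha$ and $b=2\alpha'$, and choose $a'\in(1-b,a)$. Let $k(h)=h^{-b}$, $f_1(h)=h^{-a}$, $f_2(h)=h^{-a'}$ and $q_i=1+k*f_i$. Then
\[
q_1=1+\kappa_1h^{1-a-b},\qquad q_2=1+\kappa_2h^{1-a'-b},
\]
where $\kappa_i=\int_0^1(1-r)^{-b}f_i(r)\,dr$ and $\kappa_1>\kappa_2>0$. Define
\[
g=\frac{q_1-q_2}{q_1/f_1-q_2/f_2},\qquad w=q_1\Big(\frac g{f_1}-1\Big).
\]
The denominator of $g$ is $(\kappa_1-\kappa_2)h^{1-b}+h^a-h^{a'}$. So, as $h\to0$,
\[
g\sim\frac{\kappa_1}{\kappa_1-\kappa_2}\,h^{-a},\qquad w\sim\frac{\kappa_1\kappa_2}{\kappa_1-\kappa_2}\,h^{1-a-b}.
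\]
Both functions are quotients of finite sums of powers. Hence there is an integer $i_0\ge1$ such that, on $(0,2^{1-i_0}]$, they are smooth and positive, with $|hg'|\le cg$ and $|hw'|\le cw$. By their definition,
\begin{equation}\label{two}
f_i=\frac{g\,q_i}{w+q_i},\qquad i=1,2 .
\end{equation}

Let $T=2^{-i_0}$. Choose $\chi\in C_c^\infty(\frac12,2)$ with $\sum_{i\in\mathbb Z}\chi(2^ih)^2=1$ for all $h>0$. For $h\le T$, only indices $i\ge i_0$ contribute. Let
\[
H=H_1\oplus H_2,\qquad H_1=\bigoplus_{i\ge i_0}H^1(0,\infty),\qquad H_2=U=L^2(0,\infty),
\]
and write $x=((z_i),y)$. The contraction semigroup $e^{At}$ shifts $z_i$ to the left by $2^it$, and shifts $y$ to the left by $t$. Take $B=0$, $Q=0$, $R=I$ and $\ip{Gx}x=\sum_iz_i(0)^2\le|x|^2$. Let $(e_n)$ be an orthonormal basis of $H_2$. The operators $\Gamma_j=(C_j,D_j)$ form two countable families.
\begin{itemize}
\item For each pair $(i,n)$ with $i\ge i_0$, the pair $(x,v)$ is sent to the function
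\[
\xi\mapsto\chi(\xi)\Big(\sqrt{g(2^{-i}\xi)}\,\ip y{e_n}+\sqrt{w(2^{-i}\xi)}\,\ip v{e_n}\Big)
\]
in the $i$-th summand of $H_1$.
\item For each pair $(l,n)$ with $l\in\mathbb Z$, it is sent to $\xi\mapsto\ip v{e_n}\,(b\xi^{-1-b})^{1/2}\,1_{(2^l,2^{l+1})}(\xi)$ in $H_2$.
\end{itemize}
In the first family, the two profiles have squared $H^1$-norms at most $c2^{ia}$ and $c2^{i(a+b-1)}\le c2^{ib}$. Both are annihilated by $e^{At}$ once $2^it\ge2$. The second family contributes exactly $t^{-b}|v|^2$ to $\sum_j|e^{At}D_jv|^2$. So \eqref{H} holds with $ct^{-a}$ and $ct^{-b}$.

Let $\Pi$ be the projection onto $H_2$. For $f\in\{f_1,f_2\}$, set
\[
P_{T-h}=e^{A^*h}Ge^{Ah}+\int_0^hf(r)\,e^{A^*(h-r)}\Pi e^{A(h-r)}\,dr .
\]
Summing over the two families, we find that the form \eqref{square} is
\[
\cH(x,v)=\big|\sqrt{g(h)}\,y+\sqrt{w(h)}\,v\big|^2+\big(1+(k*f)(h)\big)|v|^2 .
\]
Thus $\sum_jC_j^*P_{T-h}C_j=g(h)\Pi$, and \eqref{two} gives $F(T-h,P_{T-h})=f(h)\Pi$. So both choices of $f$ give solutions. They are different because $q_1\ne q_2$.
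\end{proof}

\section{Examples: the Anderson model with the control in the noise}

\begin{example}\label{ex1}
Let $H=L^2(0,1)$ and $e_j(y)=\sqrt2\sin(j\pi y)$. Let $Ae_j=-(j\pi)^\nu e_j$ with $\nu>1$, so that $\nu=2$ gives the Dirichlet Laplacian. With the cylindrical Wiener process $W=\sum_j\beta^je_j$, consider
\[
dX_t(y)=(AX_t+B_tu_t)(y)\,dt+(\mathcal C_tX_t+\mathcal D_tu_t)(y)\,dW(t,y),
\]
where $\mathcal C:[0,T]\to\cL(H)$ and $\mathcal D:[0,T]\to\cL(U,H)$ are bounded and strongly measurable. Here $C_jx=e_j\,\mathcal Cx$ and $D_jv=e_j\,\mathcal Dv$. For $P\in\cS^+(H)$ and $\varphi\in H$, two applications of Parseval's identity give
\begin{equation}\label{diag}
\sum_j\ip{P(e_j\varphi)}{e_j\varphi}=\int_0^1p(y)\varphi(y)^2\,dy,\qquad p:=\sum_n(P^{1/2}e_n)^2,
\end{equation}
with values in $[0,\infty]$. For $P=I$ we have $p=\infty$ on $(0,1)$. So the second condition in \eqref{HT} holds only if $\mathcal D=0$.

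For $P=e^{2At}$ we have $p\le2\sum_ne^{-2t(n\pi)^\nu}\le ct^{-1/\nu}$. So \eqref{H} holds with $k_C=k_D=ct^{-1/\nu}$, and Theorems \ref{exist} and \ref{feedback} solve the control problem for every $\nu>1$. By Theorem \ref{unique}, the Riccati equation has a unique solution for all $\mathcal C$, $\mathcal D$ and $G$ when $\nu\ge2$. For the heat equation the integral in \eqref{test} is a multiple of $\int_0^Tdh/h$, so this is the borderline case.
\end{example}

\begin{example}
In Example \ref{ex1}, let $U=H$. Let $B,\mathcal C,\mathcal D,R$ be multiplication by bounded measurable functions $\mathsf b,\mathsf c,\mathsf d,\mathsf r$ of $(t,y)$, with $\mathsf r\ge\delta$. Let $p_s$ be the function \eqref{diag} associated with $P^-_s$. Taking $z=e_j\varphi$ in \eqref{Pz} shows that $p_s\le c(T-s)^{-1/\nu}$. The optimal control and its noise coefficient are
\[
\overline u_s=-\frac{\mathsf b\,P^-_s\overline X_s+\mathsf c\,\mathsf d\,p_s\overline X_s}{\mathsf r+\mathsf d^2p_s},\qquad
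\mathsf c\overline X_s+\mathsf d\overline u_s=\frac{\mathsf c\,\mathsf r\,\overline X_s-\mathsf b\,\mathsf d\,P^-_s\overline X_s}{\mathsf r+\mathsf d^2p_s}.
\]
The second expression has norm at most $c|\overline X_s|$, and $\|\overline u\|\le c|x|$. Hence $\E|\overline X|^2\le c|x|^2+ct^{-1/\nu}*\E|\overline X|^2$, and $\overline u\in\cU^b_t$ by Lemma \ref{gronwall}. By Theorem \ref{exist}, the Riccati equation of this model has a unique solution for every $\nu>1$. Thus \eqref{test} is exact for the class of all systems with given kernels, while additional structure can give uniqueness for a particular system beyond the threshold.
\end{example}

\end{document}
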